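\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}
\newcommand{\Lreg}{L_{\mathrm{reg}}}
\newcommand{\one}{\mathbf{1}_n}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sm}{softmax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{A Fixed-Point View: Solving Single Layer Attention Regression\\ in Matrix Multiplication Time Without Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

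\begin{document}
\maketitle

\begin{abstract}
Attention regression is the task of fitting one attention layer of a large language model to a target. Given $A_1,A_2,A_3,B\in\R^{n\times d}$, the loss is
\[
L(X,Y)=\tfrac12\|\sm(A_1XA_2^\top)A_3Y-B\|_F^2,\qquad X,Y\in\R^{d\times d}.
\]
Gao, Song, Wang and Yin add a strong quadratic regularizer, assume a starting point near the solution, and run a sketched Newton method. Their main theorem gives accuracy $\epsilon$ with high probability in time $\wt O((\Tmat(n,d,n)+\Tmat(n,d,d)+d^{2\omega})\log(1/\epsilon))$, where $\Tmat$ is the cost of a rectangular matrix product and $\omega$ is the matrix multiplication exponent.

We give a short proof of this theorem. In the norm defined by the regularizer, the first-order optimality condition is the fixed-point equation of a contraction, and one bound on a second directional derivative shows this. The resulting algorithm is deterministic, converges from zero to the global minimizer of the regularized loss, and has no $d^{2\omega}$ term.
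\end{abstract}

\section{Introduction}

Large language models are built from attention layers \cite{vsp17}. A layer scores every pair of tokens, turns each row of scores into a probability vector, and uses these vectors to average the values. Training even one layer is a nonconvex problem in the query-key matrix $X$ and the value matrix $Y$.

\begin{definition}[Attention loss]\label{def:loss}
For $S\in\R^{n\times n}$, let $\sm(S):=\diag(\exp(S)\one)^{-1}\exp(S)$, with $\exp$ applied entrywise. For $A_1,A_2,A_3,B\in\R^{n\times d}$ and $X,Y\in\R^{d\times d}$, let
\[
L(X,Y):=\tfrac12\|\sm(A_1XA_2^\top)A_3Y-B\|_F^2 .
\]
\end{definition}

Gao, Song, Wang and Yin \cite{gswy23} control the nonconvexity by penalizing the scores and the values. The next definition includes each form of the penalty that they use.

\begin{definition}[Regularized attention loss]\label{def:reg}
Let $W_1,W_2,W_3\in\R^{n\times n}$ be positive diagonal matrices with least diagonal entries $w_1,w_2,w_3$. Let
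\[
\Lreg(X,Y):=L(X,Y)+\tfrac12\|W_1A_1XA_2^\top W_2\|_F^2+\tfrac12\|W_3A_3Y\|_F^2 .
\]
The \emph{strength} of the regularizer is $\lambda:=\min\{w_1^2w_2^2,\,w_3^2\}$.
\end{definition}

Their main result \cite[Theorem 1.3]{gswy23} is an algorithm that reaches accuracy $\epsilon$, with probability $1-1/\poly(n)$, in time
\begin{equation}\label{eq:old}
\wt O\big((\Tmat(n,d,n)+\Tmat(n,d,d)+d^{2\omega})\log(1/\epsilon)\big).
\end{equation}
The argument computes three Hessian blocks entry by entry, proves Lipschitz bounds for thirteen matrix functions, sketches a Kronecker product, and then applies a local convergence theorem for approximate Newton steps. This suggests a question.
\begin{center}
\emph{Is any of this second-order machinery needed?}
\end{center}
We show that it is not.

\begin{theorem}[Main result, informal version of Theorems~\ref{thm:convergence} and~\ref{thm:formal}]\label{thm:informal}
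Suppose $A_1,A_2,A_3$ have rank $d$ and $\lambda\ge 34+8\|B\|_F$. Then $\Lreg$ has exactly one stationary point, its global minimizer, and a deterministic iteration started at zero converges to it at rate $1/2$.

The hypotheses of \cite{gswy23} imply these conditions. Under them, accuracy $\epsilon$ is reached in time
\[
O\big((\Tmat(n,d,n)+\Tmat(n,d,d))\log(1/\epsilon)\big).
\]
\end{theorem}

\paragraph{Relationship with the Original Statement}
Theorem 1.3 of \cite{gswy23} is labelled informal and lists no hypotheses.\footnote{Statement numbers refer to the arXiv version of September 2023.} The regularizer, the norm bounds and the good starting point enter through the lemmas that support it. We prove the theorem under those hypotheses, which Section~\ref{sub:hyp} collects and locates. Thus our theorem, like the original argument, concerns $\Lreg$. Some hypothesis is needed, since minimizing $L$ on arbitrary inputs is NP-hard (Proposition~\ref{prop:hard}).

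One could also keep the good starting point and drop the regularizer. The original argument does not treat that problem, because its approximate Hessian is a sketch of the regularizer's Hessian. For that variant we obtain \eqref{eq:old} when $d\le n^{0.08}$ or $d\ge\sqrt n$, and pay one extra matrix product in between (Proposition~\ref{prop:local}).

\paragraph{Roadmap}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:overview} outlines the method. Section~\ref{sec:preli} fixes notation and hypotheses. The whole proof is in Section~\ref{sec:gradient} (the iteration), Section~\ref{sec:hessian} (the curvature bound) and Section~\ref{sec:analysis} (convergence). Section~\ref{sec:unreg} is a supplement on the unregularized loss and is not used in the proof.

\section{Related Work}\label{sec:related}

\paragraph{Attention Regression}
The closest work is \cite{gswy23}, and we know of no other proof of its main theorem. It follows a scheme developed for exponential and softmax regression \cite{lsz23,dls23}. We take from these papers the idea that a large penalty dominates the curvature of the loss. The matrix form of the gradient, which we rederive in Lemma~\ref{lem:gradient}, is also due to \cite{gswy23}. Alman and Song \cite{as24} study the fine-grained complexity of approximating that gradient.

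\paragraph{Convergence of Attention Training}
Goel, Soltanolkotabi and Bartlett \cite{gsb26} precondition with token covariances and prove geometric convergence, down to a statistical error, for Gaussian data from a planted linear model. Sun et al.\ \cite{skf26} allow arbitrary data and mild regularization, and analyze a stochastic differential equation for the query and key weights. Neither result gives \eqref{eq:old} in the present setting.

\paragraph{Smoothness of Softmax}
The Lipschitz property of softmax is standard \cite{gp17}. Arda, Cayci and Eryilmaz \cite{ace26} use the covariance form of its Jacobian to bound derivatives independently of the sequence length. Lemma~\ref{lem:softmax} is an elementary estimate of the same kind.

\paragraph{Iterative Methods}
Contraction arguments and Newton's method with a frozen matrix are classical \cite{kel95}. Inverting a Kronecker product one factor at a time is familiar from K-FAC \cite{mg15}. Our contribution is to show that, in the regularizer's norm, these standard tools prove the whole theorem under a single condition on $\|B\|_F$.

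\section{Technique Overview}\label{sec:overview}

\subsection{Analysis}

\paragraph{Use the Norm of the Regularizer}
Write $z=(X,Y)$ and $\Lreg(z)=L(z)+\frac\lambda2\|z\|_P^2$. The norm $\|\cdot\|_P$ dominates the Frobenius norms of the scores $A_1XA_2^\top$ and the values $A_3Y$. The loss sees $z$ only through these two matrices, so $A_1,A_2,A_3$ drop out of every estimate.

\paragraph{Differentiate Along a Line}
We move $X$ and $Y$ together along one line, so there are no Hessian blocks to combine. On the unit ball, the product rule bounds the second derivative of $L$ by $17+4\|B\|_F$.

\subsection{Algorithm}

\paragraph{Iterate the Optimality Condition}
Let $\Phi$ be $-1/\lambda$ times the gradient of $L$ in the inner product of $\|\cdot\|_P$. The stationary points of $\Lreg$ are the solutions of $z=\Phi(z)$, and the curvature bound says that $\Phi$ is a contraction on the unit ball. We never compare Hessians at two points, so we need no Lipschitz bound for the Hessian.

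\paragraph{Overall Time}
Evaluating $\Phi$ takes one gradient and three products with fixed $d\times d$ inverses. No $d^2\times d^2$ matrix is formed, so there is nothing to sketch.

\section{Preliminary}\label{sec:preli}

Section~\ref{sub:defs} defines the basic objects, Section~\ref{sub:hyp} lists the hypotheses of \cite{gswy23}, and Section~\ref{sub:mm} gives the cost model.

\paragraph{Notation}
We write $\one$ for the all-ones vector, $\circ$ for the entrywise product and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. They satisfy $\|Z_1Z_2\|_F\le\|Z_1\|\|Z_2\|_F\le\|Z_1\|_F\|Z_2\|_F$. For pairs $z=(X,Y)$ we put $\|z\|_2^2:=\|X\|_F^2+\|Y\|_F^2$. As in \cite[Section 14]{gswy23}, accuracy is measured by
\[
\dist(z,\wt z):=\|X-\wt X\|_F+\|Y-\wt Y\|_F\le\sqrt2\,\|z-\wt z\|_2 .
\]
Throughout, $\beta:=\|B\|_F$.

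\subsection{General Definitions}\label{sub:defs}

\begin{definition}\label{def:forward}
For a point $z=(X,Y)$ and a direction $h=(\dot X,\dot Y)$, let
\begin{gather*}
S:=A_1XA_2^\top,\qquad V:=A_3Y,\qquad F:=\sm(S),\qquad C:=FV-B,\\
E:=A_1\dot XA_2^\top,\qquad U:=A_3\dot Y .
\end{gather*}
A prime denotes the derivative at $s=0$ along $z+sh$. Thus $S'=E$, $V'=U$ and $L=\frac12\|C\|_F^2$.
\end{definition}

\begin{definition}\label{def:norm}
Suppose $A_1,A_2,A_3$ have rank $d$, so that each $G_i:=A_i^\top W_i^2A_i$ is positive definite. Define the inner product
\[
\langle z,h\rangle_P:=\lambda^{-1}\big(\langle G_1XG_2,\dot X\rangle+\langle G_3Y,\dot Y\rangle\big),
\]
and let $\|\cdot\|_P$ be its norm.
\end{definition}

Since $\lambda\|z\|_P^2=\|W_1SW_2\|_F^2+\|W_3V\|_F^2$, and likewise for $h$, we have
\begin{equation}\label{eq:norm}
\Lreg(z)=L(z)+\tfrac\lambda2\|z\|_P^2,\qquad \|S\|_F,\|V\|_F\le\|z\|_P,\qquad \|E\|_F,\|U\|_F\le\|h\|_P .
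\end{equation}

\subsection{Regularization and the Original Hypotheses}\label{sub:hyp}

In \cite{gswy23} the penalty is built from one positive diagonal matrix $W$, whose least diagonal entry we call $w$. It appears in three normalizations. The triple $(W_1,W_2,W_3)$ is $(\sqrt2W,I,\sqrt2W)$ in their Definition 4.14, $(\sqrt d\,I,W,W)$ in their Lemmas 9.1 and 10.1, and $(W,I,W)$ if the $X$-block is taken from their Lemma 13.6. In each case $\lambda\ge w^2$, so we treat all three at once.

\begin{definition}[Hypotheses taken from \cite{gswy23}]\label{def:hyp}
For given parameters $R\ge4$, $l>0$ and $M\ge ndR$:
\begin{itemize}
\item {\bf H1.} Every entry of $B$ has absolute value at most $R$.
\item {\bf H2.} $\lambda\ge\max\{30R^8,\,10nd\}$.
\item {\bf H3.} There is a point $z^*$ with $\nabla\Lreg(z^*)=0$ and $\nabla^2\Lreg(z^*)\succeq lI$.
\item {\bf H4.} We are given a point $z_{\mathrm{init}}$ with $M\cdot\dist(z_{\mathrm{init}},z^*)\le0.1\,l$.
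\end{itemize}
\end{definition}

Each of these is required in \cite{gswy23}. H1 is assumed in their Lemmas 8.1 and 8.4, together with $\|A_i\|\le R$. H3 and H4 are part of their Definition 14.1, and the constant $M$ obtained in the proof of their Lemma 8.1 is $n^{2.5}d\exp(30R^2)\ge ndR$.

For H2, their Lemma 9.1 asks for $w\ge30R^8$ or more. Their Lemma 6.1 asks that the lower bound $\alpha_2$ on the $Y$-block of the Hessian be at least the upper bound on the mixed block, which is $10ndR^2$ in their Lemma 12.9. Their Lemma 10.1 supplies this $\alpha_2$ under the condition $w^2\ge\alpha_2/\sigma_{\min}(A_3)^2$, which forces $w^2\ge10nd$.

We cite these lemmas only to identify the hypotheses, and we use none of their conclusions. We also drop the remaining assumptions of \cite{gswy23}. One of them, in Lemma 9.1, needs each $n\times d^2$ block of $A_1\otimes A_2$ to be injective. Such a block has rank at most $d$, so that assumption fails for $d\ge2$.

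\subsection{Fast Matrix Multiplication}\label{sub:mm}

As in \cite{gswy23}, we count exact operations on real numbers, including $\exp$. An $a\times b$ by $b\times c$ matrix product costs $\Tmat(a,b,c)$, with the usual convention $\Tmat(m,m,m)=m^\omega$.

\begin{fact}[See \cite{bcs97}]\label{fac:mm}
Permuting the arguments of $\Tmat$ changes it by at most a constant factor. A positive definite $m\times m$ matrix can be inverted in $O(\Tmat(m,m,m))$ time.
\end{fact}

\section{Gradient}\label{sec:gradient}

Section~\ref{sub:softmax} differentiates softmax. Section~\ref{sub:map} writes the gradient as the map that we iterate.

\subsection{Derivatives of Softmax}\label{sub:softmax}

\begin{lemma}\label{lem:softmax}
In the notation of Definition~\ref{def:forward},
\begin{itemize}
\item {\bf Part 1.} $\|F'\|_F\le\|E\|_F$ and $\|F''\|_F\le2\|E\|_F^2$.
\item {\bf Part 2.} $\|F\|\le1+\|S\|_F$.
\end{itemize}
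\end{lemma}

\begin{proof}
{\bf Proof of Part 1.}
Let $f$ and $e$ be corresponding rows of $F$ and $E$. Put $u:=e-\langle f,e\rangle\one$ and $\nu:=\langle f,u\circ u\rangle$. Then $\nu$ is the variance of $e$ under the probability vector $f$, so $\nu\le\langle f,e\circ e\rangle\le\|e\|_2^2$. Differentiating gives
\begin{equation}\label{eq:row}
f'=f\circ u,\qquad u'=-\langle f',e\rangle\one=-\nu\one,\qquad f''=f\circ u\circ u-\nu f .
\end{equation}
Hence $\|f'\|_2^2\le\nu$ and $\|f''\|_2\le\|f''\|_1\le2\nu$. Summing over the rows gives both bounds.

{\bf Proof of Part 2.}
The matrix $\sm(0)=\one\one^\top/n$ has spectral norm $1$. Integrating Part 1 along the segment from $0$ to $z$ gives $\|F-\sm(0)\|_F\le\|S\|_F$.
\end{proof}

\subsection{The Gradient as a Fixed-Point Map}\label{sub:map}

\begin{lemma}\label{lem:gradient}
Suppose $A_1,A_2,A_3$ have rank $d$. Let $N:=F\circ(CV^\top)$, let $Q:=N-\diag(N\one)F$, and let
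\begin{equation}\label{eq:map}
\Phi(z):=-\big(G_1^{-1}A_1^\top QA_2G_2^{-1},\;\;G_3^{-1}A_3^\top F^\top C\big).
\end{equation}
Then
\begin{itemize}
\item {\bf Part 1.} $L'=-\lambda\langle\Phi(z),h\rangle_P$ for all $z$ and $h$. The stationary points of $\Lreg$ are exactly the fixed points of $\Phi$.
\item {\bf Part 2.} $\Phi(z)$ can be computed in $O(\Tmat(n,d,n)+\Tmat(n,d,d))$ time.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.}
By \eqref{eq:row}, each row satisfies $f'=(\diag(f)-ff^\top)e$. The same symmetric matrix sends the corresponding row of $CV^\top$ to that of $Q$. So $\langle CV^\top,F'\rangle=\langle Q,E\rangle$, and
\begin{align*}
L'&=\langle C,F'V+FU\rangle\\
&=\langle A_1^\top QA_2,\dot X\rangle+\langle A_3^\top F^\top C,\dot Y\rangle\\
&=-\lambda\langle\Phi(z),h\rangle_P ,
\end{align*}
where the first step is the product rule, the second substitutes $E$ and $U$, and the third uses Definition~\ref{def:norm}. By \eqref{eq:norm}, $\Lreg'=\lambda\langle z-\Phi(z),h\rangle_P$, which vanishes for all $h$ exactly when $z=\Phi(z)$.

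{\bf Proof of Part 2.}
The computation uses $O(n^2)$ entrywise operations, three $d\times d$ inversions, and a constant number of matrix products. In each product one dimension is $d$ and the other two are $n$ or $d$. Since $d\le n$, Fact~\ref{fac:mm} gives the bound.
\end{proof}

\section{Hessian}\label{sec:hessian}

This section proves the one estimate on which convergence rests.

\begin{lemma}\label{lem:curvature}
Suppose $A_1,A_2,A_3$ have rank $d$, and let $r:=\|z\|_P$. Then
\begin{itemize}
\item {\bf Part 1.} $\lambda\|\Phi(z)\|_P\le(1+2r)\|C\|_F$.
\item {\bf Part 2.} If $r\le1$, then $|L''|\le(17+4\beta)\|h\|_P^2$ for every direction $h$.
\end{itemize}
\end{lemma}

\begin{proof}
By scaling, let $\|h\|_P=1$. Lemma~\ref{lem:softmax} and \eqref{eq:norm} give
\begin{align*}
\|C\|_F&=\|FV-B\|_F\le(1+r)r+\beta,\\
\|C'\|_F&=\|F'V+FU\|_F\le1+2r,\\
\|C''\|_F&=\|F''V+2F'U\|_F\le2r+2 .
\end{align*}
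For Part 1, maximize $\lambda|\langle\Phi(z),h\rangle_P|=|L'|=|\langle C,C'\rangle|$ over $h$. For Part 2,
\[
|L''|=\big|\,\|C'\|_F^2+\langle C,C''\rangle\big|\le9+4(2+\beta).\qedhere
\]
\end{proof}

\section{Analysis of Algorithm~\ref{alg:main}}\label{sec:analysis}

Section~\ref{sub:conv} proves convergence from zero. Section~\ref{sub:main} deduces the theorem of \cite{gswy23}.

\begin{algorithm}[!ht]
\caption{Fixed-point iteration for attention regression}\label{alg:main}
\begin{algorithmic}[1]
\State Invert $G_i=A_i^\top W_i^2A_i$ for $i=1,2,3$, and set $z_0\gets(0,0)$
\For{$t=0,\dots,T-1$}
\State $z_{t+1}\gets\Phi(z_t)$, using \eqref{eq:map} \Comment{$O(\Tmat(n,d,n)+\Tmat(n,d,d))$ time}
\EndFor
\State \Return $z_T$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}\label{sub:conv}

\begin{theorem}\label{thm:convergence}
Suppose that
\begin{itemize}
\item $A_1,A_2,A_3$ have rank $d$, and
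\item $\lambda\ge34+8\beta$.
\end{itemize}
Then the following hold for all $t\ge0$.
\begin{itemize}
\item {\bf Part 1.} $\Lreg$ has exactly one stationary point $z^*$. It is the global minimizer, and $\|z_t-z^*\|_P\le2^{-t}\|z^*\|_P$.
\item {\bf Part 2.} $\Lreg(z_t)-\Lreg(z^*)\le4^{-t}\beta$.
\item {\bf Part 3.} If $\nabla^2\Lreg(z^*)\succeq lI$ with $l>0$, then $\dist(z_t,z^*)\le2^{-t}\sqrt{\beta/l}$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Proof of Part 1.}
By Lemma~\ref{lem:gradient}, $\Phi$ is the gradient of $-L/\lambda$ in the inner product $\langle\cdot,\cdot\rangle_P$. Its derivative is therefore self-adjoint in that inner product, with quadratic form $h\mapsto-L''/\lambda$. By Part 2 of Lemma~\ref{lem:curvature}, this derivative has operator norm at most $1/2$ on the ball $\mathcal B:=\{z:\|z\|_P\le1\}$. Since $\mathcal B$ is convex,
\begin{equation}\label{eq:contract}
\|\Phi(z)-\Phi(\wt z)\|_P\le\tfrac12\|z-\wt z\|_P\qquad\text{for all }z,\wt z\in\mathcal B .
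\end{equation}

Now let $z=(X,Y)$ be any stationary point, and let $r=\|z\|_P$. The function $\Lreg(X,\cdot)$ is convex, so $\Lreg(X,Y)\le\Lreg(X,0)$. Cancelling the penalty on $X$ gives $\|C\|_F\le\beta$. Since $z=\Phi(z)$ and $\beta\le\lambda/8$, Part 1 of Lemma~\ref{lem:curvature} gives
\begin{equation}\label{eq:small}
\lambda r\le(1+2r)\beta,\qquad\text{and hence}\qquad r\le1/6 .
\end{equation}
So all stationary points lie in $\mathcal B$, and by \eqref{eq:contract} there is at most one. A global minimizer $z^*$ exists because $\Lreg$ is continuous and $\Lreg(z)\ge\frac\lambda2\|z\|_P^2$. It is therefore the only stationary point.

The bound $\|z_t-z^*\|_P\le2^{-t}\|z^*\|_P$ holds for $t=0$. If it holds for $t$, then $\|z_t\|_P\le1/3$, and \eqref{eq:contract} gives it for $t+1$.

{\bf Proof of Parts 2 and 3.}
Let $r=\|z^*\|_P$ and $h=z_t-z^*$. At every point of $\mathcal B$,
\[
\Lreg''\le\tfrac32\lambda\|h\|_P^2\le\tfrac32\cdot4^{-t}\lambda r^2\le\tfrac13\cdot4^{-t}\beta ,
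\]
where the first step uses Lemma~\ref{lem:curvature} and \eqref{eq:norm}, the second uses Part 1, and the third uses $\lambda r\le4\beta/3$ and $r\le1/6$ from \eqref{eq:small}. Taylor's theorem at $z^*$ gives Part 2. At the point $z^*$ we also have $\Lreg''\ge l\|h\|_2^2\ge\frac l2\dist(z_t,z^*)^2$, which gives Part 3.
\end{proof}

\subsection{Main Result}\label{sub:main}

\begin{theorem}[Theorem 1.3 of \cite{gswy23}, without randomness or the $d^{2\omega}$ term]\label{thm:formal}
Assume Definition~\ref{def:hyp}, and let $\epsilon\in(0,1/2)$. Then $z^*$ is the global minimizer of $\Lreg$, and a deterministic algorithm finds $z$ with $\dist(z,z^*)\le\epsilon$ in time
\[
O\big((\Tmat(n,d,n)+\Tmat(n,d,d))\log(1/\epsilon)\big).
\]
\end{theorem}

\begin{proof}
If some $A_i$ had rank less than $d$, then $\Lreg$ would be constant along a line through $z^*$, contrary to H3. By H1, $\beta\le\sqrt{nd}\,R\le M$. Moreover
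\[
34+8\beta\le34+4nd+4R^2\le5nd+15R^8\le\lambda ,
\]
where the first step is the AM--GM inequality, the second uses $R\ge4$, and the third averages the two bounds in H2. So Theorem~\ref{thm:convergence} applies, and its stationary point is the point $z^*$ of H3.

If $\epsilon\ge l/M$, return $z_{\mathrm{init}}$, which is accurate enough by H4. Otherwise $\beta/l\le M/l<1/\epsilon$. Run Algorithm~\ref{alg:main} with $T=\lceil\frac32\log_2(1/\epsilon)\rceil$. Part 3 of Theorem~\ref{thm:convergence} gives $\dist(z_T,z^*)\le2^{-T}\epsilon^{-1/2}\le\epsilon$, and Lemma~\ref{lem:gradient} gives the running time.
\end{proof}

This completes the proof of Theorem~\ref{thm:informal}. Hypothesis H4 served only to remove an additive $\log(\beta/l)$ from the number of iterations.

\begin{remark}
The linear dependence of $\lambda$ on $\beta$ in Theorem~\ref{thm:convergence} is necessary. Take $n=2$, $d=1$, $A_1=A_2=A_3=(1,-1)^\top$, $B=\beta A_1/\sqrt2$, $W_1=W_3=\sqrt\lambda\,I$ and $W_2=I$. Then
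\[
\Lreg(x,y)=(y\tanh x-\beta/\sqrt2)^2+\lambda(2x^2+y^2).
\]
The Hessian at the origin has determinant $8\lambda^2-2\beta^2$. So for $\lambda<\beta/2$ the origin is a saddle, and this even function has at least two global minimizers.
\end{remark}

\section{The Loss Without Regularization}\label{sec:unreg}

This supplement concerns $L$ itself. Section~\ref{sub:hard} shows that global minimization is hard. Section~\ref{sub:local} treats local minimization from a good starting point.

\subsection{Global Minimization}\label{sub:hard}

Let $\sigma(s):=1/(1+e^{-s})$. We use a theorem of \v{S}\'{\i}ma \cite{sim02}, with the bias absorbed into a constant coordinate. Given rational examples $a_j\in\R^d$ and targets $\tau_j\in[0,1]$ for $j=1,\dots,m$, it is NP-hard to find $x$ for which $\mathcal E(x):=\sum_j(\sigma(\langle a_j,x\rangle)-\tau_j)^2$ is within $1$ of its infimum.

\begin{proposition}\label{prop:hard}
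Given arbitrary rational $A_1,A_2,A_3,B$, it is NP-hard to find $z$ with $L(z)\le\inf L+1/4$.
\end{proposition}

\begin{proof}
Let $n=18m^2$. The rows of $A_1$ are $a_1,\dots,a_m$ followed by zeros. The first $n/2$ rows of $A_2=A_3$ equal the first basis vector $e_1^\top$, and the rest are zero. The first column of $B$ is $(\tau_1,\dots,\tau_m,\frac12,\dots,\frac12)$, and the other columns are zero. With $x=Xe_1$ and $y=Y_{1,1}$, the first column of $C$ gives
\begin{align*}
2L(X,Y)&\ge\sum_{j=1}^m\big(y\,\sigma(\langle a_j,x\rangle)-\tau_j\big)^2+\frac{n-m}4(y-1)^2\\
&\ge\mathcal E(x)-2m|y-1|+4m^2(y-1)^2\;\ge\;\mathcal E(x)-\tfrac14 .
\end{align*}
Also $2L(X,e_1e_1^\top)=\mathcal E(x)$. So $L(z)\le\inf L+1/4$ implies $\mathcal E(x)\le\inf\mathcal E+3/4$.
\end{proof}

\subsection{Local Minimization}\label{sub:local}

Here we use the classical chord method \cite{kel95}, which computes one exact Hessian and keeps it.

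\begin{proposition}\label{prop:local}
Suppose that
\begin{itemize}
\item $\nabla L(z^*)=0$ and $\nabla^2L(z^*)\succeq lI$ with $l>0$,
\item we are given $z_{\mathrm{init}}$ and $r_0$ with $\dist(z_{\mathrm{init}},z^*)\le r_0\le0.1\,l/M$, and
\item $\|\nabla^2L(z)-\nabla^2L(z^*)\|\le M\dist(z,z^*)$ whenever $\|z-z^*\|_2\le r_0$.
\end{itemize}
Then a point $z$ with $\dist(z,z^*)\le\epsilon$ can be found deterministically in time
\[
O\big(\Tmat(n,d^2,n)+d^{2\omega}+(\Tmat(n,d,n)+\Tmat(n,d,d)+d^4)\log(2+r_0/\epsilon)\big).
\]
\end{proposition}

\begin{proof}
Let $H:=\nabla^2L(z_{\mathrm{init}})$, and iterate $z^+:=z-H^{-1}\nabla L(z)$ from $z_{\mathrm{init}}$. On the ball $\|z-z^*\|_2\le r_0$, every Hessian is within $\sqrt2Mr_0\le0.15\,l$ of $\nabla^2L(z^*)$. Since
\[
z^+-z^*=H^{-1}\int_0^1\big(H-\nabla^2L(z^*+s(z-z^*))\big)(z-z^*)\,\mathrm ds ,
\]
each step multiplies $\|z-z^*\|_2$ by at most $0.3/0.85<0.4$. A step costs $O(d^4)$ plus one gradient $\nabla L=(A_1^\top QA_2,A_3^\top F^\top C)$. Inverting $H$ costs $O(d^{2\omega})$.

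It remains to form $H$. Let $a_j,c_j,f_j,q_j$ be the $j$-th rows of $A_1,C,F,Q$, written as columns. Put $\bar A_j:=A_2-\one f_j^\top A_2$ and
\[
g_j:=A_3^\top f_j,\qquad J_j:=A_3^\top\diag(f_j)\bar A_j,\qquad K_j:=\bar A_j^\top\diag(q_j)\bar A_j .
\]
Multiply $F$ and $Q$ by the $n\times O(d^2)$ matrix that holds the columns of $A_2,A_3$ and their pairwise entrywise products. This takes $O(\Tmat(n,d^2,n))$ time, after which each entry of $g_j,J_j,K_j$ costs $O(1)$. With $p_j:=\dot X^\top a_j$, the vector $u$ of \eqref{eq:row} in row $j$ is $\bar A_jp_j$. Hence
\[
L''=\sum_{j=1}^n\Big(\|Y^\top J_jp_j+\dot Y^\top g_j\|_2^2+2\langle\dot Yc_j,J_jp_j\rangle+p_j^\top K_jp_j\Big).
\]
Expanding gives a constant number of sums $\sum_j\xi_j^\top Z_1\Gamma_jZ_2\eta_j$. Here $Z_1,Z_2$ are among $\dot X,\dot Y$ and their transposes, and $\xi_j,\eta_j\in\{a_j,c_j,g_j\}$. The $d\times d$ matrices $\Gamma_j$ cost $O(nd^\omega)=O(n^2+d^{2\omega})$ in total. The $d^4$ coefficients of each sum are the entries of $\sum_j\mathrm{vec}(\xi_j\eta_j^\top)\,\mathrm{vec}(\Gamma_j)^\top$. This is one matrix product, of cost $\Tmat(d^2,n,d^2)=O(\Tmat(n,d^2,n)+d^{2\omega})$.
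\end{proof}

The term $\Tmat(n,d^2,n)$ is $O(d^{2\omega})$ when $d\ge\sqrt n$. It is $\wt O(n^2)$ when $d\le n^{0.08}$, by Coppersmith's bound $\Tmat(n,n^{0.17},n)=\wt O(n^2)$ \cite{cop82}. In these two ranges, and for $r_0\le\poly(n)$, Proposition~\ref{prop:local} meets \eqref{eq:old} with no regularizer. We do not know whether this holds for the values of $d$ in between. Theorem~\ref{thm:formal} has no such restriction on $d$.

\end{document}
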